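# UNDECIDABILITY AND COMPLEXITY OF STEERING IN A DISCRETE-TIME SINGLE-SERVER NETWORK WITH RANDOM ROUTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A single server attends to $K$ queues with random routing, and in every slot tosses a coin of bias $\eta$ to choose between two static priority rules. The bias $\eta^*$ which brings a linear long-run average cost to a prescribed value can be learned by stochastic approximation when the cost is strictly monotone in $\eta$. This paper asks whether $\eta^*$ can be calculated from the model, with $K$ part of the data.

Under either rule alone, the mean queue lengths solve linear equations. With the coin, it is undecidable whether $\eta^*=1/2$, even with unit service times, independent Bernoulli arrivals, light traffic and a strictly monotone cost. More generally, every recursively enumerable set is the support of the Taylor series, in a routing parameter, of the difference of two mean queue lengths in a suitable network. Approximate steering is possible in polynomial space, but with batch arrivals it is PSPACE-hard to tell a bias near 0 from a bias near 1. The undecidability proof uses a complex zero of a service time generating function to cancel all unwanted sample paths exactly.

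**Keywords:** Klimov model, randomized priorities, constrained control, undecidability.

## 1. INTRODUCTION

### 1.1 Steering a cost by randomization

Klimov's network [11], in which one server is shared by $K$ queues and served customers are routed at random, is among the best understood controlled queueing systems. All non-idling policies have the same busy periods, and all are stable when the load is less than one. The mean queue lengths under a static priority rule are found by linear algebra [3].

Constraints call for randomization. In the absence of routing, Nain and Ross [15] obtained a constrained optimal policy by tossing a coin in each slot to select one of two priority rules. The bias must solve an equation $J(\eta)=V$, where $J(\eta)$ is an average cost. Already for two queues, the evaluation of $J$ leads to a boundary value problem of the kind introduced in [6]; series approximations are given in [18]. Makowski and Shwartz [13] therefore proposed to learn the bias on line. For the network with routing, they proved that a Robbins–Monro recursion converges a.s. to the root when $J$ is strictly monotone.

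This leaves open whether a better analysis could solve the equation. It is shown here that in general it cannot. No algorithm decides whether the fair coin is the solution, even under all the hypotheses of the convergence theorem in [13]. Hence there is no effective formula for the bias, or for the mean queue lengths, in any class of expressions whose equality can be tested. Even a crude numerical estimate of the bias is PSPACE-hard to obtain.

### 1.2 Computation in queueing models

Gamarnik proved undecidability results for the stability [7] and the stationary distributions [8] of random walks in an orthant. There the transition law is chosen freely on each face, so a counter machine can be written into it. The scheduling policies of [7] have similar freedom and may idle. Gamarnik and Katz [9] proved that stability is undecidable under static priorities, using many servers, deterministic timing and finite buffers. Papadimitriou and Tsitsiklis [16] showed that the optimal control of closed multi-server networks is EXP-complete. For probabilistic vector addition systems, Abdulla, Ben Henda and Mayr [1] showed that reachability probabilities have no uniform effective description in the theory of the reals.

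No result of this kind appears to be known for a stable, work-conserving, single-server system. The usual devices are unavailable there. No customer is lost or diverted because of another one, since routes are drawn independently of the state. Customers can only delay one another, and every finite sequence of coin tosses has positive probability. Thus any simulation of a computation makes errors, whereas undecidability requires an exact identity for computations of unbounded length.

The errors are removed here by cancellation. One customer carries a sign, and the cost records its signed waiting time. The signs are arranged so that every sample path on which a service ends too early is weighted by the value of a generating function at one of its zeros. Several ingredients have precedents: complex weights for service phases are due to Cox [5], and the conversion of signed automata into stochastic ones to Turakainen [17]. Garrabrant and Pak [10] used cancellation to embed automata in a counting problem. The encoding of counters by prime powers is that of Minsky [14] and Conway [4].

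### 1.3 Overview of the paper

The model is given in Section 2 and the results in Section 3. Section 4 collects estimates on the busy cycle and the positive results. The cancellation method is developed in Section 5 and applied in Section 6. Approximate steering needs a different construction, which is given in Section 7.

Both constructions use routing and many queues, and nothing is claimed about the routing-free problem of [15]. The results also concern a coin tossed in every slot. If it is tossed only once per busy cycle, in the spirit of time sharing [2], the cost is affine in the bias.

## 2. THE DISCRETE-TIME KLIMOV MODEL

Let $X(t)\in\mathbb N^K$ be the vector of queue lengths at time $t$, with $X(0)=0$, and let $|X(t)|$ be the sum of its components. In the slot $[t,t+1)$ one customer is served, unless the network is empty. At the end of the slot a customer served at queue $k$ joins queue $l$ with probability $P_{kl}$, and leaves with the remaining probability. A batch $A(t)\in\mathbb N^K$ of new customers is then added. The Bernoulli service failures of [13] correspond to routing from a queue to itself.

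The following conditions are in force throughout.

**(R1):** The matrix $P$ is rational and substochastic, and $I-P$ is invertible.

**(R2):** The batches are i.i.d., with $0<\Pr[A(t)=0]<1$. Their law is given as a finite list of vectors and rational probabilities.

**(R3):** The load $\rho:=w\cdot E[A(t)]$ is less than one, where $w:=(I-P)^{-1}(1,\dots,1)'$.

Here $w_k$ is the mean number of services still required by a customer in queue $k$.

A *priority rule* is a total order on the queues, under which the highest non-empty queue is served. Two such rules are given, called Order 1 and Order 2. In each slot the policy $f^\eta$ follows Order 1 with probability $\eta$ and Order 2 otherwise. Coin tosses, batches and routing decisions are mutually independent.

## 3. PROBLEM FORMULATION

### 3.1 The steering equation

For a rational vector $c$, let $J(\eta)$ be the long-run average of $c\cdot X(t)$ under $f^\eta$. Given a rational $V$ with $J(0)<V<J(1)$, the steering equation is

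$$J(\eta)=V,\qquad 0\le\eta\le1. \tag{3.1}$$

Its root is denoted by $\eta^*$ when it is unique. An *instance* consists of the network, the two orders, $c$ and $V$, with all numbers written in binary. The symbol "poly" stands for a polynomial in the size of the input.

### 3.2 The results

The first result describes what a mean queue length can encode. Write $\overline X_k$ for the stationary mean length of queue $k$ under the fair coin $f^{1/2}$.

**Theorem 3.1.** *Fix a rational $\rho_0\in(0,1)$. From a Turing machine recognizing a recursively enumerable set $Z\subseteq\mathbb N$, one can compute a network, two priority rules and two queues labelled $+$ and $-$ with the following properties.*

*(i) Customers arrive in two independent Bernoulli streams.*

*(ii) The routing probabilities are rational, except that at certain queues a served customer proceeds with probability $\theta$ and otherwise leaves. For every $\theta\in[0,1]$, the load satisfies $\rho\le\rho_0$.*

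*(iii) There are summable constants $a_n>0$, $n\in Z$, such that*

$$\overline X_+-\overline X_-=\sum_{n\in Z}a_n\theta^n,\qquad 0\le\theta\le1. \tag{3.2}$$

In particular, it is undecidable whether two queues have the same mean length. For the steering equation the conclusion takes the following form.

**Theorem 3.2.** *Fix a rational $\rho_0\in(0,1)$. Consider the instances with independent Bernoulli arrivals, $\rho\le\rho_0$, $J(0)<V<J(1)$, and $J$ strictly increasing on $[0,1]$. No algorithm decides for all such instances whether $\eta^*=1/2$, nor whether $J(1/2)\le V$.*

These instances satisfy the hypotheses of [13, Thm. 4.1], so the recursion studied there converges a.s. to $\eta^*$. Theorem 3.1 also has consequences for single networks.

**Corollary 3.3.** *There is a fixed network as in Theorem 3.1 in which the mean length of some queue, as a function of $\theta$, satisfies no non-trivial algebraic differential equation. There is another for which no algorithm decides, given $n$, whether the $n$th derivative of $\overline X_+-\overline X_-$ vanishes at $\theta=0$.*

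The last result settles the complexity of the approximate problem. Call $\eta$ an *$\epsilon$-solution* if $|J(\eta)-V|\le\epsilon$.

**Theorem 3.4.** *(a) An $\epsilon$-solution of (3.1) can be found in space polynomial in the size of the instance and in $\log(1/\epsilon)$.*

*(b) Finding one is PSPACE-hard. Moreover, fix a rational $\kappa\in(0,1/4)$, and consider the instances with batch arrivals in which $\rho\le\kappa$ and (3.1) has a unique root. Among these it is PSPACE-hard to distinguish $\eta^*<2\kappa$ from $\eta^*>1-2\kappa$.*

## 4. BUSY CYCLE ESTIMATES

### 4.1 The bounds

Draw the entire route of each customer when it arrives, and set $\tau:=\inf\{t\ge1:X(t)=0\}$. The total unfinished work falls by one in every busy slot, whichever queue is served. Hence $\tau$ is a function of the arrivals and routes alone, and $|X(t)|\le\tau$ for $t<\tau$. Write $\|c\|:=\max_k|c_k|$.

**Lemma 4.1.** *For each fixed $r$, a bound $E[\tau^r]\le2^{\rm poly}$ can be computed from the instance. Moreover,*

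$$J(\eta)=(1-\rho)\,E^\eta\Big[\sum_{t<\tau}c\cdot X(t)\Big] \tag{4.1}$$

*and*

$$|J(\eta)-J(\eta')|\le2\|c\|\,E[\tau^3]\,|\eta-\eta'|. \tag{4.2}$$

**Proof:** The increments of $w\cdot X(t)$ are bounded by some $\Delta\le2^{\rm poly}$. Their conditional mean is $\rho-1$ when $X(t)\ne0$ and $\rho$ otherwise. Azuma's inequality gives

$$\Pr[\tau>t]\le\exp\Big(-\frac{((1-\rho)t-1)^2}{8\Delta^2t}\Big),\qquad t\ge\frac1{1-\rho}.$$

Since $1-\rho\ge2^{-\rm poly}$, the moment bounds follow.

The server is idle in a fraction $1-\rho$ of the slots, so $E[\tau]=1/(1-\rho)$, and (4.1) is the renewal reward formula.

For (4.2), generate the coins for both biases from the same uniform variables. Given the arrivals and routes, the two cycles differ with probability at most $\tau|\eta-\eta'|$. The cost of each is at most $\|c\|\tau^2$ in absolute value. ■

### 4.2 What can be computed

The next fact is well known [3]; the short proof is included for the present model.

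**Proposition 4.2.** *The values $J(0)$ and $J(1)$ are rational and computable in polynomial time.*

**Proof:** Let $S$ consist of the $j$ highest queues under the rule in use. Let $w^S_k$ be the mean number of services that a customer starting at $k$ receives before it is first outside $S$, and set $W:=w^S\cdot X$. When $W>0$, the next increment $\Delta W$ has mean $\rho_S-1$, where $\rho_S:=w^S\cdot E[A(t)]<1$. Stationarity of $W^2$ gives

$$2(1-\rho_S)E[W]=E[(\Delta W)^2].$$

The right side depends only on the data and on the fraction of slots given to each queue, which the traffic equations determine. As $j$ varies, these relations form a triangular system for the mean queue lengths. ■

**Proof of Theorem 3.4(a):** Truncating the sum in (4.1) at time $T$ causes an error of at most $\|c\|E[\tau^3]/T$, so $T=2^{\rm poly}$ suffices. The states reachable by time $T$ have names of polynomial length.

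Consider the transition matrix on these states, killed on return to $0$. An entry of its $t$th power, $t\le T$, can be computed by recursive squaring, summing over one intermediate state at a time. The recursion has polynomial depth. Rounding errors are amplified by at most $2^{\rm poly}$, so polynomially many digits suffice.

Thus $J(\eta)$ can be evaluated to within $\epsilon/3$ in polynomial space. By (4.2), bisection finds an $\epsilon$-solution after polynomially many evaluations. ■

The signs of the coefficients of $c$ are immaterial in Theorems 3.2 and 3.4. Indeed, the average of $w\cdot X$ is the mean unfinished work, which is the same under all non-idling policies and is computable by Proposition 4.2. So $c$ may be replaced by the non-negative vector $\|c\|w+c$, with a corresponding shift of $V$. Among stationary non-idling policies obeying this constraint, $f^{\eta^*}$ then minimizes the non-negative cost $\|c\|w-c$.

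## 5. EXACT CONTROL BY CANCELLATION

Throughout this section $\eta=1/2$. Kernels act on the right of measures, so products are read from left to right in the order of time.

### 5.1 The network

Set

$$s:=\frac1{2-i/2}=\frac{8+2i}{17}. \tag{5.1}$$

The argument $\alpha=\arctan(1/4)$ of $s$ satisfies $12\alpha<\pi<13\alpha$. Hence $0$ lies inside the triangle with vertices $1,s^{12},s^{13}$, and its barycentric coordinates are rational. There is therefore a random variable $L$ on $\{1,13,14\}$, with rational probabilities, such that

$$E[s^L]=0. \tag{5.2}$$

There are two kinds of customers, *pilots* and *tokens*. They arrive in independent Bernoulli streams of rate $\lambda$ to entry queues $e_0$ and $e_1$, respectively.

Tokens circulate among queues called *sites*, arranged on two sides $j=1,2$. Write $j':=3-j$. In decreasing priority, the sites of side $j$ are

$$m_j,\ d_j,\ \bar d_j,\ h_{j0},\ h_{j1},\ h_{j2},\ h_{j3},\ p_j,\ r_j. \tag{5.3}$$

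A token served at $e_1$ goes to $r_2$. Thereafter it is routed as follows, each "or" being a fair choice:

$$\begin{aligned}
&r_2\to p_1\text{ or }r_1,\qquad r_1\to h_{10},\\
&p_j\to m_{j'}\text{ or }d_{j'},\qquad m_j\to p_j,\qquad d_j\to\bar d_j\to\text{exit},\\
&h_{j0}\to h_{j1}\to h_{j2}\to h_{j3},\qquad h_{j3}\to h_{j'0}\text{ or exit}.
\end{aligned} \tag{5.4}$$

Each passage through a site takes an independent copy of $L$ slots of service, independently of the routing. The first slot is received at the site itself. The other $L-1$ are received along a chain of 13 *phase queues* attached to the site, which the token enters at the appropriate place.

Order $j$ ranks these queues as

$$\text{phase queues}>\text{side }j>e_1>\text{side }j'>e_0. \tag{5.5}$$

A pilot served at $e_0$ follows a transient Markov route through a finite set of *pilot queues*, to be specified later. Each pilot queue has one of the following types, which fixes its place in (5.5).

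- **Type $k$**, where $k$ is a site of side $j$, or $k=e_1$ and $j=1$. The queue is immediately below $k$ in Order $j$, and at the top of Order $j'$.
- **Type $*$.** The queue is immediately below the phase queues in both orders.

Ties among pilot queues, and among phase queues, are broken arbitrarily.

Since $e_0$ is last in both orders, a pilot is released only when all other queues are empty. Thus at most one pilot is active at any time. Likewise, at most one token is in a phase queue.

The contents of the sites and phase queues form the *configuration*. It is *settled* if the phase queues are empty. While a pilot is active, $e_1$ is served only if the pilot is in a queue of type $e_1$. At all other times in its life, arrivals have no effect on the configuration.

### 5.2 Serving exactly one token

Let $k$ be a site of side $j$. Define three Markov kernels on configurations.

- $Q_k$ gives one slot of service to the highest non-empty queue among the phase queues and the sites of side $j$ down to $k$. It does nothing if all of these are empty.
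- $F$ completes the service of the token in a phase queue, if there is one.
- $S_k$ acts on settled configurations. It takes one token from the highest non-empty site of side $j$ down to $k$, if there is one, and routes it by (5.4).

A visit of the pilot to a queue of type $*$ applies $F$. During a visit to a queue of type $k$, each toss for Order $j$ applies $Q_k$, and the first toss for Order $j'$ ends the visit. The visit may end earlier, but only in a configuration which $Q_k$ leaves fixed. Its effect is therefore

$$R_k:=\sum_{n\ge0}2^{-n-1}Q_k^n=(2I-Q_k)^{-1}. \tag{5.6}$$

A visit may thus move any number of tokens. The following identity is the key to the construction.

**Lemma 5.1.** *On settled configurations,*

$$S_k=\frac{85}{48}\sum_{n\ge0}\Big(-\frac14\Big)^nR_k^{2n+2}F-\frac5{12}\,I. \tag{5.7}$$

**Proof:** All series below converge in total variation. The first claim is that on settled configurations

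$$\sum_{n\ge0}s^nQ_k^nF=I+\frac s{1-s}\,S_k. \tag{5.8}$$

If the sites of side $j$ down to $k$ are empty, both sides act as $(1-s)^{-1}I$. Otherwise let $L$ be the service length of the first token, and split the sum into three parts.

- The term $n=0$ is $I$.
- For $1\le n<L$, the first service is in progress and $F$ completes it. These terms give $E[\sum_{1\le n<L}s^n]\,S_k$, which equals $s(1-s)^{-1}S_k$ by (5.2).
- At step $L$ the configuration has law $S_k$, independently of $L$. The terms $n\ge L$ therefore give $E[s^L]\,S_k\sum_{n\ge0}s^nQ_k^nF=0$.

This proves (5.8).

Next, (5.1) and (5.6) give

$$\sum_{l\ge1}(i/2)^{l-1}R_k^l=\big((2-i/2)I-Q_k\big)^{-1}=s\sum_{n\ge0}s^nQ_k^n.$$

Multiply by $F$, apply (5.8) and take imaginary parts. Since $\operatorname{Im}s=2/17$ and $\operatorname{Im}\big(s^2/(1-s)\big)=24/85$, the result is

$$\frac12\sum_{n\ge0}\Big(-\frac14\Big)^nR_k^{2n+2}F=\frac2{17}I+\frac{24}{85}S_k,$$

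which is (5.7). ■

The negative coefficients in (5.7) are supplied by a sign $\pm1$ carried by the pilot. To store it, every pilot queue is duplicated, with both copies of the same type.

A *subroutine* is a finite transient Markov route for the pilot, with rational probabilities, which ends at a queue of type $*$ and may reverse the sign on some transitions. Its signed kernel is the expectation of the overall sign factor times the product of the kernels of the visits made. A signed kernel on settled configurations is *realizable* if a positive rational multiple of it is the kernel of a subroutine.

**Lemma 5.2.** *Every polynomial with rational coefficients in the non-commuting kernels $S_k$ is realizable.*

**Proof:** One visit of type $*$ realizes $I$. Concatenation realizes products, because the pilot's route is independent of the configuration.

Suppose that two subroutines have kernels $\gamma_1T_1$ and $\gamma_2T_2$. To realize $b_1T_1+b_2T_2$, choose subroutine $l$ with probability proportional to $|b_l|/\gamma_l$, and reverse the sign if $b_l<0$.

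It remains to realize the series in (5.7). Make two visits of type $k$. Then with probability $1/4$ reverse the sign and start again, and otherwise finish with a visit of type $*$. The kernel obtained is $3/4$ times the series. ■

### 5.3 Counter instructions

Call $p_1$ and $p_2$ the *piles*. There are six *instructions*, three for each $j$.

- $\mathrm{ZERO}_j$ is legal when pile $j$ is empty, and changes nothing.
- $\mathrm{MOVE}_j$ is legal when pile $j$ is non-empty, and moves one of its tokens to pile $j'$.
- $\mathrm{DROP}_j$ is legal when pile $j$ is non-empty, and removes one of its tokens.

A pilot cannot observe whether an instruction is legal. For this reason a logical state is represented by the difference of two configurations, which are made to coincide when the instruction is illegal.

Let $y$ list the contents of $p_1,p_2,r_1,r_2$. Let $[y,j,a]$ be the point mass at the settled configuration consisting of $y$ and one further token, the *flag*, at $h_{ja}$. Set

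$$\langle y,j,a\rangle:=[y,j,a]-[y,j,a+1],\quad a=0,1,2,\qquad\langle y\rangle:=\langle y,1,0\rangle. \tag{5.9}$$

**Lemma 5.3.** *For each instruction there is a realizable kernel with the following property. If the instruction is legal at $y$ and leads to $y'$, the kernel maps $\langle y\rangle$ to a positive multiple of $\langle y'\rangle$. Otherwise it maps $\langle y\rangle$ to zero.*

**Proof:** Write $U_j:=S_{h_{j3}}$. This kernel never serves a pile.

**Step 1:** The flag can be carried to the other side:

$$\langle y,j,a\rangle\,U_j^{3-a}U_{j'}U_j=\tfrac12\langle y,j',0\rangle. \tag{5.10}$$

Indeed, $U_j^{2-a}$ leads to $\langle y,j,2\rangle$. Under the remaining product $U_jU_{j'}U_j$, a flag at $h_{j2}$ reaches $h_{j'0}$ or exits, and a flag at $h_{j3}$ reaches $h_{j'1}$ or exits. Each outcome has probability $1/2$, and the two terms without a flag cancel.

**Step 2:** Apply $S_{p_{j'}}U_j^2$ to $\langle y,j,0\rangle$. If pile $j'$ is empty, the flag advances twice. Otherwise a token goes to $m_j$ or $d_j$, where it outranks the flag. It then takes one or both of the next two services, respectively. Hence

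$$\langle y,j,0\rangle\,S_{p_{j'}}U_j^2=
\begin{cases}\langle y,j,2\rangle&\text{if pile }j'\text{ is empty},\\[2pt]
\tfrac12\langle y^{\rm move},j,1\rangle+\tfrac12\langle y^{\rm drop},j,0\rangle&\text{otherwise},\end{cases} \tag{5.11}$$

where $y^{\rm move}$ and $y^{\rm drop}$ are the results of $\mathrm{MOVE}_{j'}$ and $\mathrm{DROP}_{j'}$.

**Step 3:** Put $D_0:=I$ and $D_a:=(S_{h_{j,a-1}})^a$ for $a=1,2,3$. The kernel $D_a$ takes a flag at $h_{jb}$ to $h_{j,\max(a,b)}$. It thus fixes $\langle y,j,b\rangle$ if $b\ge a$ and annihilates it if $b<a$. Consequently

$$\langle y,j,b\rangle(D_a-D_{a+1})=1[b=a]\,\langle y,j,b\rangle. \tag{5.12}$$

Now apply the kernels of (5.11), (5.12) and (5.10) in this order. With $a=2,1,0$ they perform $\mathrm{ZERO}_{j'}$, $\mathrm{MOVE}_{j'}$, $\mathrm{DROP}_{j'}$, respectively, while the flag passes from side $j$ to side $j'$. One further use of (5.10), before or after, makes the flag start and end on side 1. The product is realizable by Lemma 5.2. ■

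## 6. UNDECIDABILITY OF THE STEERING EQUATION

### 6.1 Programs

A *program* is a finite directed graph with an initial node and a final node, the latter having no outgoing edges. Each edge carries an instruction, or one of the labels SKIP and MARK, which are always legal and change nothing.

An *accepting run* is a path from the initial to the final node along which every instruction is legal, when the piles start at $(N,0)$ for some $N\ge0$.

**Lemma 6.1.** *From a machine recognizing $Z$, one can compute a program which has an accepting run with exactly $n$ marks if and only if $n\in Z$.*

**Proof:** By [14], one can construct a machine with finitely many counters, using increments, decrements and zero tests, which halts from $(n,0,\dots,0)$ exactly when $n\in Z$. Start it from zero instead, after a loop which may be executed any number of times and which each time marks and increments the first counter.

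Assign distinct primes $\pi_1,\dots,\pi_r$ to the counters, and let $\pi_0$ be a larger prime. Counter $l$ is represented by the exponent of $\pi_l$ in the size $N$ of pile 1.

For integers $1\le b\le a$, consider the following fragment.

1. Repeat any number of times a block of $b$ instructions $\mathrm{MOVE}_1$ and $a-b$ instructions $\mathrm{DROP}_1$.
2. Perform $\mathrm{ZERO}_1$.
3. Repeat $\mathrm{MOVE}_2$ any number of times, and perform $\mathrm{ZERO}_2$.

From $(N,0)$ the fragment can be completed if and only if $a$ divides $N$, and it then leads to $(Nb/a,0)$. Taking $b=a$ and prefixing fewer than $a$ instructions $\mathrm{MOVE}_1$ tests any residue of $N$ modulo $a$.

The program first checks that none of $\pi_1,\dots,\pi_r$ divides $N$. It then simulates an increment by multiplying by $\pi_l/\pi_0$, a decrement by multiplying by $1/\pi_l$, and a zero test by a residue test. Every accepting run follows a halting computation. Conversely, a halting computation with $T$ increments gives an accepting run from $N=\pi_0^T$. ■

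### 6.2 A proof of Theorem 3.1

The route of a pilot has four stages. It begins with sign $+1$ and with the empty configuration.

**Step 1 (loading).** The pilot stays in a queue of type $*$ for a geometric time, and then makes one visit of type $e_1$. The configuration now consists of a random number of tokens at $r_2$, and every number has positive probability. From here on, arrivals play no role.

**Step 2 (creating the flag).** The pilot realizes

$$S_{r_2}S_{r_1}(I-S_{h_{10}}).$$

If $r_2$ is empty, the result is zero. If the first token goes to $p_1$, then $S_{r_1}$ sends it to side 2. In that case $S_{h_{10}}$ does nothing, and the result is again zero. If the token goes to $r_1$, it becomes a flag at $h_{10}$, and the result is $\langle y\rangle$ with both piles empty.

The pilot next repeats the subroutine for $S_{r_2}$ a geometric number of times, possibly zero. Each repetition sends a token of $r_2$, if any, to $p_1$ or $r_1$, and leaves the flag alone. The signed law of the configuration is now a non-negative combination of measures $\langle y\rangle$ with pile 2 empty. Every size of pile 1 occurs with a positive coefficient.

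**Step 3 (running the program).** At each non-final node of the program of Lemma 6.1, the pilot leaves the network with probability $1/2$, or with certainty if there is no outgoing edge. Otherwise it picks an outgoing edge uniformly at random.

For an instruction, it runs the subroutine of Lemma 5.3. For SKIP or MARK, it makes one visit of type $*$. After a MARK it proceeds with probability $\theta$ and otherwise leaves.

Sum over the paths of the program. They correspond to disjoint events, so the sum converges in total variation. By Lemma 5.3, the signed law of the configuration on reaching the final node is

$$\sum_{n\ge0}\theta^n\sum_y\beta_{n,y}\langle y\rangle, \tag{6.1}$$

where the coefficients $\beta_{n,y}\ge0$ are summable and do not depend on $\theta$. Moreover, $\sum_y\beta_{n,y}>0$ exactly when some accepting run has $n$ marks, that is, when $n\in Z$.

**Step 4 (reading the result).** At the final node the pilot joins queue $+$ or queue $-$ according to its sign, and leaves after service there. Both queues have type $h_{10}$.

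The mean time spent in either queue is the same function of the configuration found on entry, and is at most 2. It equals 1 at $[y,1,1]$. At $[y,1,0]$ the flag outranks the pilot in Order 1 for $L$ services, so the mean time is $2-E[2^{-L}]$. The integral of this function against $\langle y\rangle$ is therefore $1-E[2^{-L}]>0$, for every $y$.

All routes are transient, and their mean lengths do not depend on $\lambda$ and are largest at $\theta=1$. A rational $\lambda$ can thus be computed so that $\rho\le\rho_0$ for all $\theta$.

Pilots are then released at long-run rate $\lambda$. Their times in the queues $\pm$ are i.i.d., since each pilot is released when all queues other than $e_0$ are empty. The law of large numbers and (6.1) give

$$\overline X_+-\overline X_-=\lambda\big(1-E[2^{-L}]\big)\sum_n\theta^n\sum_y\beta_{n,y}, \tag{6.2}$$

which is (3.2). ■

### 6.3 The consequences

**Proof of Theorem 3.2:** Given a Turing machine, let $Z=\{0\}$ if it halts on the empty input and $Z=\emptyset$ otherwise. Take the network above with $\theta=1$.

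Add two queues $u_1,u_2$ above all others in both orders, with $u_j$ first in Order $j$. They receive independent Bernoulli streams of rate $\lambda$, whose customers leave after one service. Choose $\lambda$ so that the total load is at most $\rho_0$. Let $J_0(\eta)$ be the average of $X_+-X_-$, and $\psi(\eta)$ the average of $X_{u_2}-X_{u_1}$.

The rest of the network is served only when $u_1$ and $u_2$ are empty. The gaps between such slots are i.i.d. with mean $1/(1-2\lambda)$, and depend only on the two new streams. Hence Steps 1–3 above remain valid, and the mean times in Step 4 are multiplied by $1/(1-2\lambda)$. It follows that $J_0(1/2)\ge0$, with equality if and only if the machine does not halt.

By symmetry, $\psi(1/2)=0$. For $\eta<\eta'$, couple the two systems through common arrivals and common uniform variables for the coins. The totals $X_{u_1}+X_{u_2}$ agree. By induction, $X_{u_2}$ is never smaller under $\eta'$: the difference changes by at most one per slot, and it cannot decrease when it is zero.

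Suppose that both queues are empty, that both receive a customer, and that the next uniform variable falls between $\eta$ and $\eta'$. The difference then becomes one. Therefore

$$\psi(\eta')-\psi(\eta)\ge\gamma(\eta'-\eta),\qquad\gamma:=2\lambda^2(1-2\lambda). \tag{6.3}$$

Since only one pilot is active at a time, $|J_0|\le1$. Lemma 4.1 gives a computable Lipschitz constant $C$ for $J_0$. Choose an integer $W$ with $W\gamma>C+2$, and set

$$J:=J_0+W\psi,\qquad V:=0.$$

Then $J$ is strictly increasing, $J(0)<0<J(1)$, and $J(1/2)=J_0(1/2)$. Each of the statements $\eta^*=1/2$ and $J(1/2)\le V$ holds exactly when the machine does not halt. ■

**Proof of Corollary 3.3:** The classical gap theorem (see [12]) states that a series $\sum_kb_k\theta^{n_k}$, with all $b_k\ne0$ and $n_{k+1}/n_k\to\infty$, satisfies no non-trivial algebraic differential equation. It applies to (3.2) with $Z=\{k!:k\ge1\}$.

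Grouping the pilot routes by their number of marks shows that $\overline X_+$ and $\overline X_-$ are themselves power series, convergent in the unit disc. A difference of differentially algebraic series is differentially algebraic, so one of the two is not. The second assertion follows from (3.2) with $Z$ non-recursive. ■

## 7. THE COMPLEXITY OF APPROXIMATE STEERING

The quantity (6.2) can be extremely small, so Section 6 does not rule out efficient approximation. The network of this section computes correctly with high probability, and uses no cancellation.

### 7.1 A circuit made of delays

A *cyclic circuit* has gates $0,\dots,G-1$ and $m$ wires, each leading from a gate $g$ to a different gate $g'$. In a *round* the gates fire in order. When a gate fires, its outgoing wires take the value 1 if some incoming wire has the value 0, and take the value 0 otherwise.

Fix a PSPACE-complete language, and let $\chi\in\{0,1\}$ be the answer for a given word. Write the one-step map of a polynomial-space machine, with absorbing halting configurations, as a NAND circuit, and feed its outputs back to its inputs. This yields in polynomial time a cyclic circuit, initial wire values, an integer $R\le2^{\rm poly}$, and an *output wire* with $g>g'$. The output wire has initial value 0, and has value $\chi$ after $R$ or more rounds.

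Represent the wire from $g$ to $g'$ by a token on its own circular track of cells $0,\dots,2G-2$. Cell 0 is its *target*, cell $d:=2(g'-g)\bmod 2G$ is its *source*, and the other cells are *plain*. The tokens move in *ticks*, numbered from 0, under the following rule.

**(T):** In each tick every token advances one cell, with one exception. If the tick is even and some token is on its source, then all tokens on sources or targets stay where they are.

Gate $g$ is associated with the ticks congruent to $2g$ modulo $2G$. The intended position of a token with current value $b$, at the start of tick $2g+t$ modulo $2G$, is

$$0\ \ (t=0),\qquad t-b\ \ (1\le t\le d),\qquad t-1\ \ (d<t<2G). \tag{7.1}$$

**Lemma 7.1.** *If the tokens start as in (7.1), rule (T) preserves (7.1) and simulates the circuit.*

**Proof:** At an even tick, (7.1) places a token on its target only when $t=0$, and on its source only when $t=d$ and $b=0$. Hence at the tick of a gate, the outgoing tokens are held exactly when some incoming wire has value 0. Being held gives them position $1-b$ with $b=1$, as required.

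An incoming token is held at $d$ if $b=0$, and advances to $d$ if $b=1$. In both cases it agrees with (7.1) at $t=d+1$. All other moves are single advances, including the return from cell $2G-2$ to cell 0. ■

Between rounds the output token is at cell $2(G-g)-b$. The plain cell $2(G-g)-1$ is called the *output cell*.

### 7.2 The network

Let $N$ be an integer, and set $\ell:=Nm$ and $M:=N\ell+1$. The queues are three special queues $z,u,v$ and two groups $A$ and $B$, ranked as

$$\text{Order 1: }z>u>v>A>B,\qquad\text{Order 2: }z>v>u>B>A. \tag{7.2}$$

Each cell consists of a part in $A$ followed by one queue in $B$. The part in $A$ is a chain of $M$ queues for a source, and a single queue otherwise. After service in $B$, a token leaves with probability $\epsilon_2$ and otherwise enters its next cell.

A further customer, the *clock*, produces the ticks. In each tick it passes through a chain in $B$ and then through a chain of $\ell$ queues in $A$. The chain in $B$ has length $\ell$ in even ticks and $\ell M$ in odd ticks. After each round of $2G$ ticks, the clock goes to $z$ with probability $\epsilon_1$ and otherwise starts another round.

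Both orders rank the queues within each group in the same way, with the clock's queues first. In $A$ these are followed by the plain cells, then the sources, then the targets.

A customer served at $v$ leaves, and one served at $u$ goes to $z$. A customer served at $z$ leaves with probability $1/H$ and otherwise stays there. A visit to $z$ thus halts all other service for a *pause* of mean length $H$.

With probability $\lambda$ in each slot, a batch arrives. It consists of the clock, one customer at each of $u$ and $v$, and the $m$ tokens at the first queues of their initial cells. A batch is *isolated* if it is served with no other customers present. A sequence of tosses is *balanced* if it has no $N$ consecutive equal outcomes.

**Lemma 7.2.** *Suppose that a batch is isolated and that the tosses outside pauses are balanced. Then, until the clock reaches $z$, the tokens which have not left obey (T).*

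**Proof:** While the clock passes through $n$ queues of one group, no token in that group is served. By balance, the other group receives at most $Nn$ services, and it receives at least $\lfloor n/N\rfloor$ unless it empties.

Suppose that all tokens are in $A$ at the start of a tick. In an odd tick, $A$ is offered at least $mM$ services, so every token reaches $B$.

In an even tick, all tokens start at the first queues of their cells. The group $A$ is offered at least $m$ services and receives fewer than $M$. If no source is occupied, every token reaches $B$. Otherwise the tokens on plain cells reach $B$, no token gets through a source, and the targets are never served.

In the second half of either tick, $B$ is offered at least $m$ services. So every token there leaves or enters its next cell, and all remaining tokens are again in $A$. ■

### 7.3 A proof of Theorem 3.4(b)

Let $o$ be the queue in $A$ of the output cell, and take

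$$c\cdot x:=x_v+(1-2\kappa)x_o.$$

Set $\delta:=\kappa/10$ and $\mathcal I:=[\kappa/2,1-\kappa/2]$.

The following bound is used repeatedly. Let $T$ be a function of the arrivals and routes with finite moments of all orders. Let $Y$ depend on the arrivals, the routes and the first $T$ tosses, with $|Y|\le2T^2$. Differentiating the probability of each sequence of tosses gives

$$\Big|\frac d{d\eta}E^\eta[Y]\Big|\le\frac2\kappa E^\eta\big[T|Y|\big],\qquad\eta\in\mathcal I. \tag{7.3}$$

The parameters are chosen in the order $\epsilon_1,\epsilon_2,N,H,\lambda$.

**Step 1:** Consider an isolated batch, and take $\epsilon_1:=\delta/R$ and $\epsilon_2:=\delta\epsilon_1/(2Gm)$. The number $\nu$ of rounds has mean $1/\epsilon_1$, and $\Pr[\nu<R]\le\delta$. The probability that some token's route ends within its first $2G\nu$ cells is also at most $\delta$.

Let $Y_0$ indicate that the output cell is occupied after $\nu$ rounds of (T), with tokens removed when their routes end. Then $Y_0$ depends only on the routes, and Lemma 7.1 gives $|E[Y_0]-\chi|\le2\delta$.

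Let $Y_1$ indicate that $o$ is occupied when the clock reaches $z$, and put $\varphi(\eta):=E^\eta[Y_1]$. Let $\Lambda$ be the number of service slots of the batch outside pauses. It depends only on the routes, and $E[\Lambda^2]$ is at most $\epsilon_2^{-2}$ times a polynomial in $N,G,m$.

For $\eta\in\mathcal I$ and given the routes, these $\Lambda$ tosses fail to be balanced with probability at most $2\Lambda(1-\kappa/2)^N$. When they are balanced, $Y_1=Y_0$ by Lemma 7.2. Applying (7.3) to $Y_1-Y_0$ shows that a polynomially bounded $N$ ensures

$$|\varphi(\eta)-\chi|\le3\delta,\qquad|\varphi'(\eta)|\le\delta,\qquad\eta\in\mathcal I. \tag{7.4}$$

**Step 2:** An isolated batch has two pauses. During the first, $o$ is empty, and $v$ is occupied exactly when $u$ was served before it, which has probability $\eta$. During the second, $v$ is empty and $o$ contains $Y_1$ tokens. The expected total cost of the batch is therefore

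$$H\big(\eta+(1-2\kappa)\varphi(\eta)\big)+\Gamma_0(\eta), \tag{7.5}$$

where $\Gamma_0$ is the expected cost outside pauses.

Neither $\varphi$ nor $\Gamma_0$ depends on $H$. Moreover, $0\le\Gamma_0\le2E[\Lambda]$ on $[0,1]$, and (7.3) gives $|\Gamma_0'|\le4E[\Lambda^2]/\kappa$ on $\mathcal I$. Choose $H\le2^{\rm poly}$ so that both bounds are at most $\delta H$.

**Step 3:** Let $\sigma$ be the total work of a batch, and $T$ the length of the busy period which it starts. Use the same routes and tosses for this busy period and for the isolated batch. Their costs agree unless another batch arrives within $\sigma$ slots, and they differ by at most $T^2$. By the Cauchy–Schwarz inequality,

$$E[T^3;\ \text{another batch arrives}]\le\big(\lambda E[\sigma]\,E[T^6]\big)^{1/2}.$$

Lemma 4.1 and monotonicity in $\lambda$ give $E[T^6]\le2^{\rm poly}$, uniformly over $\lambda\le\kappa/E[\sigma]$.

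By (7.3), some $\lambda=2^{-\rm poly}$ in this range makes the difference of the two expected costs at most $\delta H$ in absolute value on $[0,1]$, with the same bound for its derivative on $\mathcal I$. In particular, $\rho=\lambda E[\sigma]\le\kappa$.

**Step 4:** Put $\omega:=(1-\rho)\lambda H$. By (4.1) and (7.5),

$$J(\eta)/\omega=\eta+(1-2\kappa)\varphi(\eta)+\xi(\eta), \tag{7.6}$$

where $|\xi|\le2\delta$ on $[0,1]$ and $|\xi'|\le2\delta$ on $\mathcal I$. Take $V:=(1-\kappa)\omega$ and $\epsilon:=\delta\omega$.

Since $0\le\varphi\le1$, (7.6) gives $J<V-\epsilon$ to the left of $\mathcal I$ and $J>V+\epsilon$ to its right. On $\mathcal I$, (7.4) gives $J'/\omega\ge1-3\delta>0$. Thus $J(0)<V<J(1)$, and the root is unique.

By (7.4) and (7.6), every $\epsilon$-solution, and in particular $\eta^*$, lies within $6\delta$ of $1-\kappa-(1-2\kappa)\chi$. It is below $2\kappa$ if $\chi=1$, and above $1-2\kappa$ if $\chi=0$. The instance and $\epsilon$ are computable in polynomial time, which completes the proof. ■

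With the cost $x_o$ alone, the same estimates give $|J(1/2)/\omega-\chi|\le5\delta$, and $\delta$ may be taken to be any positive constant. Estimating the mean length of one queue under the fair coin, to within any fixed factor, is therefore also PSPACE-hard.
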